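# Posterior convergence rates of Dirichlet mixtures for a transition density with an analytic link

Claude

*Autonomous unpublished manuscript*

**Abstract**

We obtain convergence rates for the Dirichlet mixture of normal autoregressions whose posterior consistency was proved by Tang and Ghosal (2007). We assume that the truth is a stable mixture of the same form with a compactly supported mixing distribution, that the link is regular and analytic in the state, and that the prior satisfies small-ball and tail conditions. The rate is then $n^{-1/2}$ up to logarithms, both in integrated Hellinger distance and uniformly over bounded sets of states. The sup-$L_1$ distance behaves differently. For the logistic link, with slopes bounded away from zero and bounded thresholds, the posterior contracts at the rate $\exp\{-c(\log n)^{3/4}\}$. If the set of possible true coefficients has an interior point, no estimator attains the rate $\exp\{-C(\log n)^{3/4}\log\log n\}$. The exponent $3/4$ is therefore optimal, and no polynomial rate is possible. For the linear link, with compactly supported priors and the same interior condition, uniformly consistent estimation over $|x|\le R_n$ is possible exactly when $R_n=o(\log n)$, and the posterior achieves it.

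*MSC:* Primary 62G07; 62G20

*Keywords:* Analytic continuation; Dirichlet mixture; Markov process; Minimax lower bound; Rate of convergence; Transition density

## 1. Introduction

Suppose that $X_0,X_1,\dots,X_n$ are consecutive values of a real Markov process, started at a fixed point $x_0$, whose transition density is unknown. Tang and Ghosal (2007) modeled this density as

$$f_{P,\sigma}(y|x)=\int\phi_\sigma(y-H(x,\theta))\,dP(\theta),\tag{1.1}$$

where $\phi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density, $H$ is a known link and $\theta\in\Theta\subset\mathbb R^d$. Under their prior $\Pi$, the measure $P$ is a Dirichlet process with precision $\alpha$ and base measure $G_0$, and $\sigma\sim\mu$ independently. Their two examples are the *linear link* $H(x,\theta)=b+\rho x$ and the *logistic link*

$$H(x,\theta)=\tau+\gamma\psi(\delta+\beta x),\qquad \psi(u)=(1+e^{-u})^{-1},\qquad\theta=(\tau,\gamma,\delta,\beta).$$

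Write $\|\cdot\|$ for the $L_1$-norm. They proved consistency for a weak topology and for the distances

$$d_\nu(f,g)=\int\|f(\cdot|x)-g(\cdot|x)\|\,d\nu(x),\qquad d_s(f,g)=\sup_{x\in\mathbb R}\|f(\cdot|x)-g(\cdot|x)\|.$$

Their strongest conclusion, Theorem 8.1, is consistency for the sup-$L_1$ distance $d_s$. It assumes a bounded equicontinuous link, a compact $\Theta$, and $\sigma$ bounded away from zero and infinity. They left rates open and suggested, without naming a distance, that the nearly parametric rates of Ghosal and van der Vaart (2001) might carry over.

Consistency for Markov models was also studied by Ghosal and Tang (2006) and Antoniano-Villalobos and Walker (2015). For a different mixture model, Chae and Walker (2019) proved consistency in a Wasserstein distance that dominates $d_s$ when the mixing distributions have compact support. Ghosal and van der Vaart (2007) and Xing (2008) gave general rate theorems in an integrated Hellinger distance. These assume that all transition densities lie between two multiples of one function of $y$, which fails for (1.1). Martin and Hong (2012) studied rates for Markov processes through predictive densities. For independent data with bounded covariates, Jiang and Guntuboyina (2021) obtained nearly parametric averaged Hellinger rates for maximum likelihood in mixtures of linear regressions. We know of no earlier upper or lower rate for (1.1) in $d_s$.

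We show that the suggested rates hold for integrated distances and fail for $d_s$. Assume that the truth is of the form (1.1) with a compactly supported mixing distribution. Under the analyticity, stability and prior conditions (A1)–(A3) of Section 3, the posterior contracts at the rate $n^{-1/2}$ up to logarithms, in integrated Hellinger distance and uniformly over bounded sets of states (Theorem 4.1). Both links are covered.

Our main results concern $d_s$. If the link also approaches limits exponentially fast in two complex half-planes, the posterior contracts in $d_s$ at the rate

$$\exp\{-c(\log n)^{3/4}\}\tag{1.2}$$

(Theorem 5.1). This applies to the logistic link whenever $1/|\beta|$ and $|\delta/\beta|$ are bounded on $\Theta$. Neither $\Theta$ nor the range of $\sigma$ has to be compact. For the logistic link, as soon as the true coefficients may range over an open set, no procedure can improve the logarithm of (1.2) by more than a factor of order $\log\log n$ (Theorem 6.1). We do not remove this last factor. For the linear link with compactly supported priors, we find the order of the logarithm of the optimal error over a growing interval of states (Theorem 7.1).

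The exponent $3/4$ has a simple source. The process visits only states of order $\sqrt{\log n}$. Beyond them, analytic continuation bounds the increments of the error near $x$ by $\exp\{-\lambda x-c(\log n)^{3/2}/x\}$, which is largest when $x$ is of order $(\log n)^{3/4}$. The harder task is to show that mixtures of logistic links can actually behave in this way.

Several tools are borrowed. The martingale argument is that of Walker (2004), adapted to Markov processes by Tang and Ghosal (2007). Discretization by matching integrals follows Ghosal and van der Vaart (2001), and the sieve is of the type used by Shen et al. (2013). Bounding an analytic continuation by the maximum principle is classical; see Demanet and Townsend (2019) and Trefethen (2020) for quantitative accounts, and Gaillac and Gautier (2019) for a related problem in random coefficient regression. The lower bound combines Le Cam's two-point method with Hermite's contour integral for exponential polynomials having a zero of high order.

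Section 2 contains a general rate theorem, and Section 3 checks its conditions for Dirichlet mixtures. Sections 4 and 5 give the rates in integrated distances and in $d_s$. The lower bound is in Section 6, and the linear link is treated in Section 7. The lemmas are proved in Section 8.

## 2. A general rate theorem for ergodic Markov processes

Let $\Pi_n$ denote the posterior, and let $\Pr_0$ and $E_0$ refer to the true transition density $f_0$. For a probability measure $\pi_0$, which will be the invariant distribution of $f_0$, put

$$h^2(f,g|x)=\int\big(\sqrt{f(y|x)}-\sqrt{g(y|x)}\big)^2dy,\qquad h_0^2(f,g)=\int h^2(f,g|x)\,d\pi_0(x).$$

Recall that $h^2(f,g|x)\le\|f(\cdot|x)-g(\cdot|x)\|\le2h(f,g|x)$. All transition densities in this section are strictly positive. We identify sets of parameters with the sets of densities that they index.

**Theorem 2.1.** *Let $I\subset\mathbb R$ be an interval, let $\Omega=\{X_0,\dots,X_n\in I\}$, and let $1\le k\le n/2$ be an integer. Suppose that*

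(i) *$\pi_0(I^c)\le1/n$, and for each $x\in I$ the $k$-step law under $f_0$ from $x$ is within $1/n$ of $\pi_0$ in total variation;*

(ii) *$\Pi\{f: f\ge(1-1/n)f_0\text{ on }I\times I\}\ge e^{-J}$;*

(iii) *a set $V$ is the union of at most $e^{J'}$ measurable cells, and $\sup_{x\in I}\|f(\cdot|x)-g(\cdot|x)\|\le1/n$ for any $f,g$ in the same cell.*

*Then for every $\varepsilon>0$,*

$$E_0\Pi_n\big(V^c\cup\{h_0(f,f_0)>\varepsilon\}\big)\le\Pr{}_0(\Omega^c)+4e^J\Pi(V^c)+3\exp\Big(J+J'-\frac{n\varepsilon^2}{32k}\Big).$$

**Remark 2.1.** Only the true process has to mix. The prior may charge processes that are not ergodic.

**Proof of Theorem 2.1.** Let
$$\mathcal L_i(\mathcal B)=\int_{\mathcal B}\prod_{j=1}^i\frac{f(X_j|X_{j-1})}{f_0(X_j|X_{j-1})}\,d\Pi(f).$$
By (ii) and $(1-1/n)^n\ge1/4$, we have $\Pi_n(\mathcal B)\le4e^J\mathcal L_n(\mathcal B)$ on $\Omega$. Since $E_0\mathcal L_n(V^c)=\Pi(V^c)$, this accounts for the first two terms.

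Now let $\mathcal B$ be the intersection of a cell with $\{h_0(f,f_0)>\varepsilon\}$. We may assume $\Pi(\mathcal B)>0$. Fix $f_1\in\mathcal B$, write $\mathcal L_i=\mathcal L_i(\mathcal B)$, and set
$$u(x)=\tfrac14h^2(f_1,f_0|x)1_I(x)\in[0,\tfrac12],\qquad S=\sum_{i=0}^{n-1}u(X_i).$$
The ratio $\mathcal L_{i+1}/\mathcal L_i$ equals $\bar f_i(X_{i+1}|X_i)/f_0(X_{i+1}|X_i)$, where $\bar f_i$ is an average of members of $\mathcal B$ determined by $X_0,\dots,X_i$. For $x\in I$, (iii) gives $h^2(\bar f_i,f_1|x)\le1/n$. Hence $h^2(\bar f_i,f_0|x)\ge2u(x)-1/n$ for all $x$, and
$$E_0\big[\sqrt{\mathcal L_{i+1}/\mathcal L_i}\,\big|\,X_0,\dots,X_i\big]=1-\tfrac12h^2(\bar f_i,f_0|X_i)\le e^{-u(X_i)+1/(2n)}.$$
It follows that $E_0[\mathcal L_n^{1/2}e^S]\le e^{1/2}$.

By (i), $\int u\,d\pi_0\ge\varepsilon^2/4-1/n$. Using $e^{-u}\le1-u/2$ and (i) again, we get, on $\{X_i\in I\}$,
$$E_0[e^{-u(X_{i+k})}|X_0,\dots,X_i]\le\exp(-\varepsilon^2/8+1/n).$$
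There are at least $n/(2k)$ positive multiples of $k$ below $n$. Conditioning successively at these times gives $E_0[e^{-S}1_\Omega]\le\exp\{1-n\varepsilon^2/(16k)\}$. By the Cauchy–Schwarz inequality,
$$E_0[\mathcal L_n^{1/4}1_\Omega]\le\exp\{3/4-n\varepsilon^2/(32k)\}.$$
On $\Omega$ we have $\Pi_n(\mathcal B)\le\Pi_n(\mathcal B)^{1/4}\le(4e^J\mathcal L_n)^{1/4}$. Summing over the cells finishes the proof. □

## 3. Prior concentration of Dirichlet mixtures

Fix a compact set $\Theta_0\subset\Theta$ and $\sigma_0>0$. The truth ranges over
$$\mathscr F_0=\{f_{P_0,\sigma_0}:P_0(\Theta_0)=1\}.$$
In the following conditions, $A\ge1$, $a>0$ and $0<\varrho<1$ are constants, and $w(\theta)=A(1+|\theta|)^A$.

**(A1)** For all $x\in\mathbb R$ and $\theta,\theta'\in\Theta$,
$$|H(x,\theta)-H(x,\theta')|\le(w(\theta)+w(\theta'))(1+|x|)|\theta-\theta'|.$$
Moreover, $H(\cdot,\theta)$ extends holomorphically to the strip $|\operatorname{Im}z|<1/w(\theta)$, on which $|\partial_zH(z,\theta)|\le w(\theta)$.

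**(A2)** $|H(x,\theta)|\le\varrho|x|+A$ for $x\in\mathbb R$ and $\theta\in\Theta_0$.

**(A3)** For $\theta_0\in\Theta_0$, $0<r\le1$ and $t\ge1$,
$$G_0(|\theta-\theta_0|\le r)\ge ar^A,\qquad\mu(|\sigma-\sigma_0|\le r)\ge ar^A,$$
$$G_0(|\theta|>t)+\mu(\sigma\notin[1/t,e^t])\le Ae^{-t^a}.$$

**Remark 3.1.** (a) The linear link satisfies (A1) on $\mathbb R^2$. It satisfies (A2) if $|\rho|<1$ on $\Theta_0$.

(b) The logistic link satisfies (A1) on $\mathbb R^4$, because $|\psi(v)|\le1$ and $|1-\psi(v)|\le1$ when $|\operatorname{Im}v|\le\pi/2$. It satisfies (A2) for every compact $\Theta_0$.

(c) Condition (A3) holds if $\sigma^2$ is inverse gamma and $G_0$ is a nondegenerate normal law, possibly conditioned on a set $\Theta$ that is a finite union of polyhedra with nonempty interiors. It also holds for densities bounded away from zero on a box $\Theta$ and on a compact interval around $\sigma_0$ in $(0,\infty)$.

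From now on $N=\log n$, and $n$ is large. The positive constants $c,C$ may change from line to line. They may depend on the link, the prior, $\Theta_0$, $\sigma_0$ and $x_0$, but not on $n$ or $P_0$. We say that a property of $f$ holds *with high posterior probability* if
$$\sup_{f_0\in\mathscr F_0}E_0\Pi_n(\text{the property fails})=O(n^{-2}).$$
The posterior probability of failure then tends to zero almost surely under each $f_0\in\mathscr F_0$.

For complex $v$ we have
$$|\phi_\sigma(y-v)|=\phi_\sigma(y-\operatorname{Re}v)\,e^{(\operatorname{Im}v)^2/(2\sigma^2)}.\tag{3.1}$$
Cauchy's estimate therefore gives, for real $v_0$ and $|\operatorname{Im}v|\le\sigma$,
$$\|\phi_\sigma(\cdot-v)-\phi_\sigma(\cdot-v_0)\|\le e^2|v-v_0|/\sigma.\tag{3.2}$$
We use the representation of Sethuraman (1994): $P=\sum_jW_j\delta_{Z_j}$ with $W_j=U_j\prod_{i<j}(1-U_i)$, where the $U_j\sim\mathrm{Beta}(1,\alpha)$ and $Z_j\sim G_0$ are all independent.

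**Lemma 3.1.** *Assume (A2). Each $f_0\in\mathscr F_0$ has an invariant density $\pi_0(x)\ge ce^{-x^2/\sigma_0^2}$. There is a constant $B$ such that, for $I=I_n=[-B\sqrt N,B\sqrt N]$, we have $\Pr_0(\Omega^c)\le n^{-2}$ and condition (i) of Theorem 2.1 holds with $k=\lceil CN\rceil$.*

**Proposition 3.1.** *Under (A1)–(A3), condition (ii) of Theorem 2.1 holds for $I=I_n$ with $J=CN^{7/2}$.*

**Proof.** By (A2), $f_0\ge n^{-C_0}$ on $I_n^2$ for some constant $C_0$. Put $q=C_0+2$.

For $\theta\in\Theta_0$, (A1) and (3.1) show that $\phi_{\sigma_0}(\zeta-H(z,\theta))$ is holomorphic and bounded by $n^C$ on $\{|\operatorname{Im}z|\le c\}\times\{|\operatorname{Im}\zeta|\le B\sqrt N\}$. These strips contain the Bernstein ellipses of $I_n$ with parameters $1+c/\sqrt N$ and $2$, respectively. By Bernstein's bound, the double Chebyshev coefficients of this function on $I_n^2$ satisfy
$$|c_{jl}(\theta)|\le4n^C(1+c/\sqrt N)^{-j}2^{-l}.$$
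Keeping the terms with $j\le CN^{3/2}$ and $l\le CN$ thus leaves an error of at most $n^{-q}$.

The retained coefficients are continuous in $\theta$. By Carathéodory's theorem, they have the same integrals under $P_0$ as under some probability measure $P'=\sum_{j\le J_0}p_j\delta_{\theta_j}$ on $\Theta_0$ with $J_0\le CN^{5/2}$. Hence $|f_{P',\sigma_0}-f_0|\le2n^{-q}$ on $I_n^2$.

Write $p_j=u_j\prod_{i<j}(1-u_i)$ with $u_j\in[0,1]$ and $u_{J_0}=1$. Put $r=n^{-q-1}$ and consider the event
$$|\sigma-\sigma_0|\le r,\qquad|U_j-u_j|\le r,\quad|Z_j-\theta_j|\le r\quad(j\le J_0).$$
Its prior probability is at least $(cr^C)^{2J_0+1}\ge\exp(-CN^{7/2})$. On it, $|W_j-p_j|\le jr$ for $j\le J_0$, and $\sum_{j>J_0}W_j\le r$. So by (A1), on $I_n^2$,
$$|f_{P,\sigma}-f_{P',\sigma_0}|\le C(J_0^2+\sqrt N)r\le n^{-q}.$$
Therefore $|f_{P,\sigma}-f_0|\le3n^{-q}\le f_0/n$ on $I_n^2$. □

With $m=\lceil N^4\rceil$ and $T=N^{4/a}$, define the sieve
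$$V_n=\Big\{\sum_{j>m}W_j\le n^{-2},\ \ \max_{j\le m}|Z_j|\le T,\ \ 1/T\le\sigma\le e^T\Big\}.$$

**Lemma 3.2.** *Under (A1)–(A3), $\Pi(V_n^c)\le e^{-N^4/2}$, and $V_n$ satisfies condition (iii) of Theorem 2.1 for $I=I_n$ with $J'=CN^5$.*

## 4. Rates for Dirichlet mixtures under integrated distances

**Theorem 4.1.** *Assume (A1)–(A3). There are constants $C$ and $\kappa$ such that, with high posterior probability, $f\in V_n$,*
$$h_0(f,f_0)\le C(\log n)^3/\sqrt n,\tag{4.1}$$
*and*
$$\|f(\cdot|x)-f_0(\cdot|x)\|\le\frac{(\log n)^\kappa}{\sqrt n}\,e^{x^2/\sigma_0^2}\qquad\text{for all }x\in\mathbb R.\tag{4.2}$$

**Remark 4.1.** By (4.2), the rate is nearly parametric uniformly over each bounded set of states, and in $d_\nu$ whenever $\int e^{x^2/\sigma_0^2}d\nu<\infty$. Consistency in $d_\nu$ follows for every probability measure $\nu$. We have not optimized the powers of $\log n$.

**Proof of Theorem 4.1.** Apply Theorem 2.1 with the values of $I,k,J,J'$ found in Section 3, with $V=V_n$, and with $\varepsilon$ a large multiple of $N^3/\sqrt n$. This shows that $f\in V_n$ and (4.1) hold with high posterior probability. We deduce (4.2) for any such $f$.

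Let $\tilde f(y|x)=\sum_{j\le m}W_j\phi_\sigma(y-H(x,Z_j))$, so that $\|f(\cdot|x)-\tilde f(\cdot|x)\|\le n^{-2}$ for all $x$. For a Borel function $\chi:\mathbb R\to[-1,1]$, put
$$G(z)=\int\chi(y)\,[\tilde f(y|z)-f_0(y|z)]\,dy.\tag{4.3}$$
Every parameter $\theta$ that occurs in (4.3) has $w(\theta)\le N^C$, and $\sigma\ge N^{-C}$. By (A1) and (3.1), there is $r=N^{-C}\le1$ such that $G$ is holomorphic and bounded by $2\sqrt e$ on $|\operatorname{Im}z|\le2r$.

Fix $x$, and let $p$ be the Taylor polynomial of $G$ at $x$ of degree $l=\lceil2N\rceil$. Then $|G-p|\le C/n$ on $[x-r,x+r]$. By (4.1), $\int G^2d\pi_0\le CN^6/n$. The lower bound on $\pi_0$ now gives
$$\int_{x-r}^{x+r}p^2\le Ce^{2x^2/\sigma_0^2}N^6/n.$$
Expansion in Legendre polynomials shows that $p(x)^2\le(l+1)^2(2r)^{-1}\int_{x-r}^{x+r}p^2$. Since $p(x)=G(x)$, taking the supremum over $\chi$ proves (4.2). □

We record one consequence. Put $L=\sigma_0\sqrt N/10$. Since $e^{16L^2/\sigma_0^2}=n^{0.16}$, (4.2) implies
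$$\sup_{|x|\le4L}\|f(\cdot|x)-f_0(\cdot|x)\|\le\tfrac12n^{-1/4}.\tag{4.4}$$

## 5. Rates for Dirichlet mixtures under the sup-$L_1$ distance

To control states that the process never visits, we add a condition at infinity.

**(A4)** There are $\lambda>0$, $x_*\ge0$ and real numbers $H_\pm(\theta)$ such that, for each $\theta\in\Theta$, the two functions $x\mapsto H(\pm x,\theta)$, $x>x_*$, extend holomorphically to $\operatorname{Re}z>x_*$, and there
$$|H(\pm z,\theta)-H_\pm(\theta)|\le w(\theta)e^{-\lambda(\operatorname{Re}z-x_*)}.$$

The logistic link satisfies (A4) if $|\beta|\ge\lambda$ and $|\delta/\beta|\le A_1$ on $\Theta$. Indeed, take $x_*=A_1+1/\lambda$. For $\operatorname{Re}z>x_*$, the real part of $\delta\pm\beta z$ has constant sign and modulus at least $1+\lambda(\operatorname{Re}z-x_*)$. Hence $\psi(\delta\pm\beta z)$ is within $e^{-\lambda(\operatorname{Re}z-x_*)}$ of its limit, which is $0$ or $1$. In particular, (A4) holds on every compact $\Theta$ that avoids $\beta=0$, the example treated in Section 8 of Tang and Ghosal (2007).

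**Theorem 5.1.** *Under (A1)–(A4), there is $c>0$ such that, with high posterior probability,*
$$d_s(f,f_0)\le\exp\{-c(\log n)^{3/4}\}.$$

**Remark 5.1.** Boundedness, equicontinuity and compactness alone yield no uniform rate. Let $\theta_n\downarrow0$ arbitrarily slowly in $(0,1]$, and choose a continuous function $s$ on $(0,1]$ with $s(\theta_n)=n$. Put $H(x,\theta)=\theta(1-|x-s(\theta)|)_+$ and $H(\cdot,0)=0$. This link is bounded and uniformly equicontinuous in each argument on $\mathbb R\times[0,1]$. The mixing distributions $\delta_0$ and $\delta_{\theta_n}$ give transition densities at $d_s$-distance of order $\theta_n$. These densities agree for $x\le n-1$, so they cannot be distinguished from $n$ observations.

The proof rests on the following continuation bound.

**Lemma 5.1.** *Let $G$ be holomorphic on $\operatorname{Re}z>0$, with $|G(z)-G_\infty|\le C_0e^{-\lambda\operatorname{Re}z}$ for some $G_\infty\in\mathbb C$ and $C_0\ge1$. Suppose that $|G|\le e^{-S}$ on $[L,3L]$, where $L\ge1$ and $S\ge4\lambda L$. Then*
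$$\sup_{x\ge L}|G(x)|\le e^{-S}+Ce^{-c\sqrt{SL}},$$
*where $c$ and $C$ depend only on $\lambda$ and $C_0$.*

**Proof of Theorem 5.1.** Let $f\in V_n$ satisfy (4.4), and define $G$ on the real line by (4.3). Then $|G|\le n^{-1/4}$ on $[2L,4L]$.

The number $e^{\lambda L}$ eventually exceeds every power of $N$. So by (A4), for $\operatorname{Re}z>L$ and $\theta\in\Theta_0\cup\{Z_1,\dots,Z_m\}$,
$$|H(z,\theta)-H_+(\theta)|\le\min(\sigma,\sigma_0)\,e^{-\lambda(\operatorname{Re}z-L)}.$$
Let $G_\infty$ be the value of (4.3) with $H_+$ in place of $H$. By (3.1) and (3.2), $G$ extends holomorphically to $\operatorname{Re}z>L$, and there
$$|G(z)-G_\infty|\le2e^2e^{-\lambda(\operatorname{Re}z-L)}.$$

Apply Lemma 5.1 to $G(L+\cdot)$ with $S=N/4$. Since $\sqrt{SL}$ is a constant multiple of $N^{3/4}$, we get $|G(x)|\le\exp(-cN^{3/4})$ for all $x\ge2L$, uniformly in $\chi$. The same argument applies to $x\le-2L$. Taking the supremum over $\chi$, adding the truncation error $n^{-2}$, and using (4.4) for $|x|\le2L$ completes the proof. □

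## 6. A lower bound under the sup-$L_1$ distance

Estimators below may be randomized. They take values among the transition densities for which $x\mapsto f(\cdot|x)$ is $L_1$-continuous.

**Theorem 6.1.** *Let $H$ be the logistic link, and let $\Theta_0\subset\mathbb R^4$ have an interior point. There is a constant $C$ such that, with*
$$r_n=\exp\{-C(\log n)^{3/4}\log\log n\},$$
*every sequence of estimators $\hat f_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{f_0\in\mathscr F_0}\Pr{}_0\{d_s(\hat f_n,f_0)\ge r_n\}\ge\tfrac12.$$
*Moreover, for every such sequence there is a fixed $f_0\in\mathscr F_0$ with $\limsup_n\Pr_0\{d_s(\hat f_n,f_0)\ge r_n\}\ge\frac12$.*

**Remark 6.1.** A draw from a posterior is a randomized estimator, so the bound applies to every prior, even if $\sigma_0$ is known. When both Theorems 5.1 and 6.1 apply, the minimax rate in $d_s$ is $\exp\{-(\log n)^{3/4+o(1)}\}$, and the Dirichlet mixture attains it in this sense.

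We need two mixtures that almost agree on a long interval of states but differ appreciably somewhere outside it. Constants in this section do not depend on $K$.

**Proposition 6.1.** *Under the assumptions of Theorem 6.1, for every large integer $K$ there are $f_K^+,f_K^-\in\mathscr F_0$ with*
$$\sup_{|x|\le cK}\|f_K^+(\cdot|x)-f_K^-(\cdot|x)\|\le e^{-K^2/2},\qquad d_s(f_K^+,f_K^-)\ge e^{-CK^{3/2}\log K}.$$

The construction starts from an exponential polynomial.

**Lemma 6.1.** *Let $K$ be a large integer and $D=\lfloor K^{3/2}\rfloor+1$. There is a function*
$$\Psi(z)=\sum_{k=0}^K\sum_{j=0}^{D-1}c_{kj}z^je^{kz},\qquad c_{kj}\in\mathbb R,$$
*such that, with $\Gamma=\exp(CD\log K)$ for an absolute constant $C$,*

(a) *$|c_{kj}|\le\Gamma$ for all $k,j$;*

(b) *$\Psi$ has a zero of order at least $D$ at the origin, and $|\Psi(z)|\le e^{-K^2}$ for $|z|\le K/4$;*

(c) *$\Psi\ge0$ on $[0,\infty)$, and $\int_0^\infty e^{-(K+1)u}\Psi(u)\,du\ge1/\Gamma$.*

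**Proof of Proposition 6.1.** Write $\phi=\phi_{\sigma_0}$. Choose an interior point $(\tau^*,\gamma^*,\delta^*,\beta^*)$ of $\Theta_0$ with $\beta^*\ne0$, and use $u=\delta^*+\beta^*x$ as the state variable. Put
$$\theta(\xi)=\big(\tau^*+\xi_1,\ \gamma^*+\xi_2,\ \xi_3+(1+\xi_4)\delta^*,\ (1+\xi_4)\beta^*\big).$$
Fix $0<r\le1/20$ so that $\theta(\cdot)$ maps the cube $\mathcal Q=[-r,r]^4$ into $\Theta_0$. The kernel at $\theta(\xi)$ is
$$p_\xi(u,y)=\phi\big(y-\tau^*-\xi_1-(\gamma^*+\xi_2)\psi(\xi_3+(1+\xi_4)u)\big).$$
Let $\eta(u)=\tau^*+\gamma^*\psi(u)$, and define
$$\tilde\Psi(u)=\frac{\Psi(u)}{(1+e^u)^K}=\sum_{k,j}c_{kj}u^j\psi(u)^k(1-\psi(u))^{K-k},$$
$$g(u,y)=\partial_u^D\big[\tilde\Psi(u)\,\phi^{(K)}(y-\eta(u))\big].$$
We first realize a multiple of $g$, up to a negligible error, as a difference of two mixtures. We then bound $g$ from above and below.

*Step 1: $g$ is a combination of derivatives of the kernel in its parameter.* Let $\partial_i=\partial/\partial\xi_i$ and
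$$F_k(u,y)=\psi(u)^k(1-\psi(u))^{K-k}\phi^{(K)}(y-\eta(u)).$$
At $\xi_1=\xi_2=0$,
$$(-1)^K\partial_2^k(\partial_1-\partial_2)^{K-k}p_\xi(u,y)=F_k(\xi_3+(1+\xi_4)u,y).$$
For $0\le l\le j<D$, applying $\partial_4^{j-l}\partial_3^{D-j}$ to the right side at $\xi=0$ gives $u^{j-l}\partial_u^{D-l}F_k(u,y)$. By Leibniz's rule,
$$g=\sum_{k,j}c_{kj}\sum_{l=0}^j\binom Dl\frac{j!}{(j-l)!}\,u^{j-l}\,\partial_u^{D-l}F_k.$$
Thus $g(u,y)=\mathcal Dp_\xi(u,y)|_{\xi=0}$ for a differential operator $\mathcal D$ in $\xi$ whose real coefficients do not depend on $(u,y)$. All its terms have order between $K$ and $K+D$. The absolute values of its coefficients sum to at most
$$(K+1)D\,\Gamma\,2^{D+K}D!\le\exp(CD\log K).$$

*Step 2: replacing the operator by a measure.* Consider real polynomials in $\xi$ of total degree at most $2K^2$, with the supremum norm on $\mathcal Q$. By Markov's inequality, one partial derivative increases this norm by a factor of at most $4K^4/r$. The functional $q\mapsto\mathcal Dq(0)$ therefore has norm at most $\Lambda=\exp(CD\log K)\ge1$.

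By the Hahn–Banach and Riesz theorems, this functional is integration against a signed measure $\nu$ on $\mathcal Q$ of total variation at most $\Lambda$. Since $\mathcal D1=0$, the positive and negative parts $\nu^\pm$ have the same mass $\nu_0$. Let $P^\pm$ be the images under $\theta(\cdot)$ of the probability measures
$$\Lambda^{-1}\{\nu^\pm+(\Lambda-\nu_0)\delta_0\},$$
and put $f_K^\pm=f_{P^\pm,\sigma_0}$. Then $f_K^+-f_K^-=\Lambda^{-1}\int p_\xi\,d\nu(\xi)$.

We claim that $p_\xi$ is analytic in $\xi$ uniformly over all real $u$. Let $\xi$ be complex with $\max_i|\xi_i|\le1/10$, and put $v=\xi_3+(1+\xi_4)u$. If $|u|\le9$, then $|\operatorname{Im}v|\le1$. Otherwise $|\operatorname{Re}v|\ge1$. In both cases $v$ is not a pole of $\psi$, and $|\psi(v)|\le2$. By (3.1),
$$|p_\xi(u,y)|\le\bar p(y):=Ce^{-y^2/(4\sigma_0^2)}.$$

For $\xi\in\mathcal Q$, apply Cauchy's estimate to $\zeta\mapsto p_{\zeta\xi}$ on $|\zeta|\le2$. It shows that the Taylor polynomial of $p_\xi$ of total degree $2K^2$ has error at most $2^{-2K^2}\bar p(y)$ on $\mathcal Q$. Since $2K^2\ge K+D$, the $\nu$-integral of this polynomial is $g$. Consequently, for large $K$,
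$$\big\|f_K^+(\cdot|x)-f_K^-(\cdot|x)-\Lambda^{-1}g(u,\cdot)\big\|\le e^{-K^2}\qquad\text{for all }x\in\mathbb R.\tag{6.1}$$

*Step 3: $g$ is small on a long interval.* Let $|u|\le K/4-1$ and $|z-u|\le1$. Then $\operatorname{Re}e^{\pm z}>0$, so $|\psi(z)|\le1$ and, by Lemma 6.1(b), $|\tilde\Psi(z)|\le e^{-K^2}$. Cauchy's estimate and (3.1) give $|\phi^{(K)}(y-\eta(z))|\le CK!\,\bar p(y)$. A second use of Cauchy's estimate gives
$$\|g(u,\cdot)\|\le CD!\,K!\,e^{-K^2}.$$
As $\log(D!\,K!)=o(K^2)$, this and (6.1) prove the first assertion.

*Step 4: $g$ is not small everywhere.* Fix $\omega>0$ with $\omega\sup_{\mathbb R}|\eta|\le\pi/3$. Then
$$\int e^{i\omega y}g(u,y)\,dy=(-i\omega)^Ke^{-\sigma_0^2\omega^2/2}\big(\tilde\Psi e^{i\omega\eta}\big)^{(D)}(u).$$
Multiply by $e^{-u}$, integrate over $(0,\infty)$, and integrate by parts $D$ times. There are no boundary terms, because $\tilde\Psi$ vanishes to order $D$ at zero and all derivatives grow at most polynomially. Hence
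$$\sup_u\|g(u,\cdot)\|\ge\omega^Ke^{-\sigma_0^2\omega^2/2}\Big|\int_0^\infty e^{-u}\tilde\Psi(u)e^{i\omega\eta(u)}du\Big|.$$
For $u\ge0$ we have $\cos(\omega\eta(u))\ge1/2$ and $\tilde\Psi(u)\ge2^{-K}e^{-Ku}\Psi(u)\ge0$. By Lemma 6.1(c), the real part of the last integral is at least $2^{-K-1}/\Gamma$. Thus
$$\sup_u\Lambda^{-1}\|g(u,\cdot)\|\ge\exp(-CD\log K).$$
This dominates the error in (6.1), which proves the second assertion. □

**Proof of Theorem 6.1.** Suppose that $f,f'\in\mathscr F_0$ satisfy
$$\sup_{x\in I_n}\|f(\cdot|x)-f'(\cdot|x)\|\le n^{-2}.\tag{6.2}$$
Couple the two processes maximally at each step until they separate. By Lemma 3.1, they separate by time $n$ with probability $O(1/n)$. The two laws of the data are therefore $O(1/n)$ apart in total variation. Hence, for any semimetric $d$ and any $r\le d(f,f')/2$,
$$\Pr{}_f\{d(\hat f_n,f)\ge r\}+\Pr{}_{f'}\{d(\hat f_n,f')\ge r\}\ge1-O(1/n),\tag{6.3}$$
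uniformly over such pairs.

Let Proposition 6.1 hold for $K\ge K_0$, and take weights $q_K\propto K^{-2}$, $K\ge K_0$, that sum to one. For a sequence of signs $\mathbf e=(e_K)$, put $f_{\mathbf e}=\sum_Kq_Kf_K^{e_K}\in\mathscr F_0$.

Let $K_n=\lceil B'\sqrt N\rceil$ with $B'$ a large constant. If $\mathbf e$ and $\mathbf e'$ differ only at $K_n$, then $f_{\mathbf e}$ and $f_{\mathbf e'}$ satisfy (6.2), and
$$d_s(f_{\mathbf e},f_{\mathbf e'})\ge q_{K_n}\exp(-CK_n^{3/2}\log K_n)\ge2r_n,$$
provided the constant in $r_n$ is large enough. Averaging (6.3) over independent uniform signs gives
$$\int\Pr{}_{f_{\mathbf e}}\{d_s(\hat f_n,f_{\mathbf e})\ge r_n\}\,d\mathbf e\ge\tfrac12-O(1/n).$$
This proves the first assertion. By the reverse Fatou lemma, the integral of the $\limsup$ of the integrand is at least $1/2$, which proves the second. □

## 7. Rates for the linear link on growing intervals

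For the linear link we ask how far from the origin uniform estimation remains possible. Put
$$d_R(f,g)=\sup_{|x|\le R}\|f(\cdot|x)-g(\cdot|x)\|.$$

**Theorem 7.1.** *Let $H(x,\theta)=b+\rho x$, where $\theta=(b,\rho)$ lies in a compact set $\Theta\subset\mathbb R\times(-1,1)$. Assume (A3), and let $\mu$ have compact support in $(0,\infty)$. Let $R_n\ge\sqrt{\log n}$.*

(a) *With high posterior probability, $d_{R_n}(f,f_0)\le C\exp\{-c(\log n/R_n)^2\}$.*

(b) *If $\Theta_0$ has an interior point, every sequence of estimators satisfies*
$$\liminf_{n\to\infty}\sup_{f_0\in\mathscr F_0}\Pr{}_0\big[d_{R_n}(\hat f_n,f_0)\ge\exp\{-C(\log n/R_n)^2\}\big]\ge\tfrac12.$$

**Remark 7.1.** Under the assumptions of (b), estimation in $d_{R_n}$ that is consistent uniformly over $\mathscr F_0$ is possible if and only if $R_n=o(\log n)$. The order of this threshold is the square of the order of the largest observation.

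**Proof of Theorem 7.1.** (a) Let $f=f_{P,\sigma}$ satisfy (4.4), and put
$$\Phi(s,t)=e^{-\sigma^2t^2/2}\int e^{i(s\rho+tb)}dP-e^{-\sigma_0^2t^2/2}\int e^{i(s\rho+tb)}dP_0.$$
The function $g_x=f(\cdot|x)-f_0(\cdot|x)$ has Fourier transform $\hat g_x(t)=\Phi(tx,t)$.

Let $U=\epsilon\sqrt N$ for a small constant $\epsilon$, and fix a real $s$ with $|s|\le LU$. By (4.4), $|\Phi(s,t)|\le n^{-1/4}$ for $t\in[U,2U]$. Also, $\Phi(s,\cdot)$ is entire and bounded by $e^{CU^2}$ on the disc $|t|\le3U$, with $C$ independent of $\epsilon$. Slit this disc along $[U,2U]$. By scale invariance, the harmonic measure of the slit is at least an absolute constant $\omega_0>0$ on $[-U,U)$. The two-constants theorem, that is, the maximum principle for $\log|\Phi(s,\cdot)|$, gives
$$|\Phi(s,t)|\le n^{-\omega_0/4}e^{CU^2}\le n^{-\omega_0/8},\qquad-U\le t\le U,$$
once $\epsilon$ is small enough.

Put $W=c_1N/R_n$, with the constant $c_1$ so small that $W\le U$ and $WR_n\le LU$. If $W<1$, the claim is trivial. Suppose that $W\ge1$ and $|x|\le R_n$. Then $|\hat g_x|\le n^{-\omega_0/8}$ on $[-W,W]$.

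Take a Schwartz function $v$ whose Fourier transform is one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$, and let $v_W(y)=Wv(Wy)$. Apply the inequality $\|k\|\le C(\|\hat k\|_2+\|\hat k'\|_2)$ to $k=\phi_\sigma-\phi_\sigma*v_W$, and likewise with $\sigma_0$. This gives
$$\|g_x-g_x*v_W\|\le Ce^{-cW^2}.$$
Fourier inversion gives $|g_x*v_W|\le CWn^{-\omega_0/8}$, while $\int|y|\,|g_x*v_W|\,dy\le CR_n\le CN$. Splitting the integral at $|y|=n^{\omega_0/16}$ yields $\|g_x*v_W\|\le CNn^{-\omega_0/16}$. Since $W^2\le CN$, this is also at most $Ce^{-cW^2}$.

(b) We use a standard finite-difference construction. Choose a segment $\{b^*\}\times[\rho^*,\rho^*+r]\subset\Theta_0$ with $r>0$, and let $M=\lceil B'N\rceil$. Let $P^+$ and $P^-$ put mass $2^{1-M}\binom Mj$ at $(b^*,\rho^*+jr/M)$, for even and odd $j\in\{0,\dots,M\}$ respectively. Put $f^\pm=f_{P^\pm,\sigma_0}$.

Then $f^+(\cdot|x)-f^-(\cdot|x)$ is $2^{1-M}$ times an $M$th difference of a translate of $\phi_{\sigma_0}$, with step $rx/M$. Since $\|\phi_{\sigma_0}^{(M)}\|\le\sigma_0^{-M}\sqrt{M!}$,
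$$\|f^+(\cdot|x)-f^-(\cdot|x)\|\le2^{1-M}\Big(\frac{r|x|}{\sigma_0\sqrt M}\Big)^M.$$
So (6.2) holds when $B'$ is large. At $x=R_n$ and frequency $t=\pi M/(rR_n)$, the Fourier transform of the difference has modulus $2e^{-\sigma_0^2t^2/2}$. Hence $d_{R_n}(f^+,f^-)\ge2\exp(-CN^2/R_n^2)$. Inequality (6.3), whose proof used only (6.2) and Lemma 3.1, gives the result. □

## 8. Proofs of the auxiliary lemmas

**Proof of Lemma 3.1.** Write $X_i=H(X_{i-1},\theta_i)+\sigma_0\varepsilon_i$, with independent $\theta_i\sim P_0$ and $\varepsilon_i\sim\mathrm N(0,1)$. By (A2),
$$|X_i|\le|x_0|+\sum_{j=0}^{i-1}\varrho^j(A+\sigma_0|\varepsilon_{i-j}|).$$
Jensen's inequality then gives $\sup_iE_0e^{cX_i^2}\le C$. We also have, for every $R>0$,
$$E_0(|X_1|\mid X_0=x)\le\varrho|x|+A+\sigma_0,\qquad\inf_{|x|\le R}f_0(y|x)\ge\phi_{\sigma_0}(|y|+R+A).$$

We use Harris's theorem in the form given by Hairer and Mattingly (2011, Theorems 1.2 and 1.3). Such a drift condition, together with such a minorization for some $R>2(A+\sigma_0)/(1-\varrho)$, implies that there is a unique invariant law $\pi_0$. The $k$-step law from $x$ is within $C(1+|x|)e^{-ck}$ of $\pi_0$ in total variation, where $c$ and $C$ depend only on the constants in the two conditions.

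Letting $i\to\infty$ gives $\int e^{cx^2}d\pi_0\le C$. The assertions about $\Omega$ and (i) now follow from Markov's inequality when $B$ is large. Finally, $\pi_0([-R,R])\ge1/2$ for a large constant $R$. By invariance,
$$\pi_0(y)\ge\tfrac12\phi_{\sigma_0}(|y|+R+A)\ge ce^{-y^2/\sigma_0^2}.\qquad\square$$

**Proof of Lemma 3.2.** The variable $-\log\sum_{j>m}W_j$ is gamma with shape $m$ and rate $\alpha$. It is below $2N$ with probability at most $(2\alpha N)^m/m!\le e^{-m}$. By (A3), the other restrictions fail with probability at most $(m+1)Ae^{-N^4}$. This proves the bound on $\Pi(V_n^c)$.

Partition the ranges of $W_1,\dots,W_m$, of the coordinates of $Z_1,\dots,Z_m$, and of $\log\sigma$ into intervals of length at most $n^{-2}$. This can be done with at most $n^{Cm}\le e^{CN^5}$ cells. We have $\|\phi_\sigma-\phi_{\sigma'}\|\le2|\log(\sigma/\sigma')|$. Together with (A1) and (3.2), this shows that two members of a cell differ in $L_1$ by at most $N^Cn^{-2}\le1/n$ at every $x\in I_n$. □

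**Proof of Lemma 5.1.** Put
$$F(z)=e^{\lambda z}\{G(z+1)-G(z)\}/(2C_0).$$
Then $|F|\le1$ on the half-plane, and $|F|\le e^{2\lambda L-S}\le e^{-S/2}$ on $[L,2L]$. The function
$$v(z)=\int_1^2\log\Big|\frac{z+t}{z-t}\Big|\,dt$$
is continuous and nonnegative on $\operatorname{Re}z\ge0$, and harmonic there off $[1,2]$. It vanishes on the imaginary axis and at infinity. Let $v^*$ be its maximum.

The function $\log|F(z)|+Sv(z/L)/(2v^*)$ is subharmonic on the half-plane slit along $[L,2L]$. Its upper limit at every boundary point, including infinity, is at most zero. It is therefore nonpositive. For real $x>2L$ we have $v(x/L)\ge2L/x$, so
$$|G(x+1)-G(x)|\le2C_0\exp\Big(-\lambda x-\frac{SL}{v^*x}\Big)\le2C_0e^{-\lambda x/2}\exp\big(-\sqrt{2\lambda SL/v^*}\big).$$
Every $x>3L$ is reached by unit steps from a point of $(2L,3L]$, where $|G|\le e^{-S}$. Summing the increments proves the lemma. □

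**Proof of Lemma 6.1.** Let $M=K^2$. Consider the Chebyshev points of $[0,K]$,
$$s_l=\frac K2\Big(1+\cos\frac{(2l-1)\pi}{2M}\Big),\qquad l=1,\dots,M,$$
and let $t_l\in\{0,\dots,K\}$ be an integer nearest to $s_l$. With $T_M$ the Chebyshev polynomial of degree $M$, put
$$Q(t)=\prod_l(t-t_l),\qquad Q_*(t)=\prod_l(t-s_l)=2(K/4)^MT_M(2t/K-1).$$
Define
$$\Psi(z)=\frac{(K/4)^M}{2\pi i}\oint\frac{e^{zt}}{Q(t)}\,dt,$$
where the contour surrounds $[0,K]$. Thus $\Psi(z)$ is $(K/4)^M$ times the divided difference of $t\mapsto e^{zt}$ at $t_1,\dots,t_M$.

We first compare $Q$ with $Q_*$. For $0\le\vartheta\le\vartheta'\le\pi$,
$$\cos\vartheta-\cos\vartheta'\ge2\sin^2\frac{\vartheta'-\vartheta}2\ge\frac{2(\vartheta'-\vartheta)^2}{\pi^2}.$$
A closed unit interval of values of $s$ therefore corresponds to an angle of at most $\pi/\sqrt K$, and contains at most $D$ of the points $s_l$. Hence every zero of $Q$ has multiplicity at most $D$.

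Let $k\in\{0,\dots,K\}$. Let $t,t'\in\mathbb C$ lie within distance one of $k$ and satisfy $|t-t_l|\ge\frac12$ and $|t'-s_l|\ge\frac12$ for all $l$. The numbers $|t-t_l|$ and $|t'-s_l|$ differ by at most $5/2$, and each is at least $(1+|k-t_l|)/6$. Consequently,
$$\Big|\log\frac{|Q(t)|}{|Q_*(t')|}\Big|\le\sum_l\frac{15}{1+|k-t_l|}\le CD\log K.\tag{8.1}$$

(a) By the residue theorem, $\Psi$ has the stated form, with real coefficients
$$c_{kj}=\frac{(K/4)^M}{2\pi i\,j!}\oint_{|t-k|=1/2}\frac{(t-k)^j}{Q(t)}\,dt.$$
Take $t'=k+i$, and write $2t'/K-1=\cos(\vartheta+i\upsilon)$ with $\vartheta,\upsilon$ real. Comparing imaginary parts gives $\sinh|\upsilon|\ge2/K$. Hence
$$|T_M(2t'/K-1)|\ge\sinh(M|\upsilon|)\ge M\sinh|\upsilon|\ge1.$$
By (8.1), $|Q(t)|\ge(K/4)^Me^{-CD\log K}$ on the circle $|t-k|=\frac12$. This proves (a).

(b) The Hermite–Genocchi formula expresses a divided difference at $M$ points as $1/(M-1)!$ times an average of the $(M-1)$th derivative over their convex hull. So, for some probability measure $\varpi$ on $[0,K]$,
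$$\Psi(z)=(K/4)^M\frac{z^{M-1}}{(M-1)!}\int e^{zt}\,d\varpi(t).\tag{8.2}$$
The zero at the origin has order $M-1\ge D$. For $|z|\le K/4$, the bound $(M-1)!\ge M^{-1}(M/e)^M$ and the identity $M=K^2$ give
$$|\Psi(z)|\le M\big(e^{5/4}/16\big)^M\le e^{-M}$$
when $K$ is large.

(c) Nonnegativity follows from (8.2). The divided difference of $t\mapsto(K+1-t)^{-1}$ at $t_1,\dots,t_M$ is $1/Q(K+1)$. Therefore
$$\int_0^\infty e^{-(K+1)u}\Psi(u)\,du=\frac{(K/4)^M}{Q(K+1)}.$$
Since $1+2/K\le\cosh(2/\sqrt K)$, we have $T_M(1+2/K)\le e^{2M/\sqrt K}\le e^{2D}$. Now (8.1), with $k=K$ and $t=t'=K+1$, gives $Q(K+1)\le(K/4)^Me^{CD\log K}$. This proves (c). □
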